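\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cost}{cost}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ov}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sublinear Deterministic Chasing of\\ Nested Convex Bodies Needs Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In nested convex body chasing, an online algorithm must move into each of the
convex sets $F_1\supset F_2\supset\ldots$ in $\R^d$ as it arrives, and pays for
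the distance traveled. The simplest algorithms go to some center of the current
request, and the Steiner point gives competitive ratio $O(d)$ in this way. The
optimal Euclidean ratio is $\Theta(\sqrt d)$, but the known algorithms with
sublinear ratio all rely on the history of the instance.

We show that this is unavoidable for deterministic algorithms, even though the
whole current body is visible, and even if all requests lie in the unit ball. In
every norm, an algorithm with $b$ bits of memory travels $\Omega(d/(b+1))$ in the
worst case. In the Euclidean norm, every rule that depends only on the current
body has worst-case distance at least $d-1$, so the Steiner point is optimal
among such rules up to an additive $1$. If the rule may be replaced $k=o(d)$
times, using the full history, the Euclidean lower bound is still $(1-o(1))d$.
For fixed $0<\gamma<1/2$, the number of replacements that is necessary and
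sufficient for distance $d^{1-\gamma}$ in the Euclidean unit ball is
$\Theta(d\log d)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of \emph{nested convex body chasing} consists of a starting point
$v_0\in\R^d$ and convex sets $F_1\supset\ldots\supset F_n$, revealed one at a
time. After seeing $F_i$, the algorithm chooses $v_i\in F_i$ and pays
$\norm{v_i-v_{i-1}}$. This is a special case of the convex body chasing problem
of Friedman and Linial~\cite{FL93}. Bansal, B\"ohm, Eli\'a\v{s}, Koumoutsos and
Umboh~\cite{BBE18} gave the first algorithm for it whose competitive ratio
depends only on $d$. They also showed that, up to a constant factor, the task is
to minimize the distance traveled from the origin on instances inside the unit
ball. We call the supremum of this distance the \emph{cost} of the algorithm.

The algorithm of~\cite{BBE18} remembers a center and a radius at each level of a
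recursion, and revises them in recentering steps. The same paper examines two
much simpler rules: when the current position becomes infeasible, go to the
centroid of the request, or go to the center of its smallest enclosing ellipsoid.
Both have infinite cost already in the plane. This raises two questions. How well
can one do with the best possible notion of center? And if no center is good
enough, how much must an algorithm remember, and how often must it recenter?

\paragraph{Memory in the Nested Problem.}
It is not obvious that memory should help at all. The current request is the
intersection of all requests so far. It determines the offline optimum, the whole
work function, and the possible continuations of the instance. An algorithm that
sees it has lost no constraint. Nevertheless, we show that such an algorithm
cannot beat a linear ratio unless its position depends substantially on how the
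current request was reached.

\subsection{Connections and Related Work}

\paragraph{Unrestricted Algorithms.}
The ratio for the nested problem was improved to $O(d\log d)$ in every norm by
Argue et al.~\cite{ABC19}, and to $O(\sqrt{d\log d})$ in the Euclidean norm by
Bubeck et al.~\cite{BKL20}. Recently, Chen, Liang and Wang~\cite{CLW26} obtained
$O(\max\{\sqrt d,d^{1-1/p}\})$ in $\ell_p^d$, which matches the lower bounds
of~\cite{FL93,BKL20}. For requests that need not be nested, the ratio is
$O(d)$~\cite{AGGT20,Sel20}, and Christianson~\cite{Chr26} proved a matching lower
bound in every norm. His instances are necessarily not nested.

\paragraph{Selectors.}
A \emph{selector} assigns to each convex body $F$ a point $s(F)\in F$, and defines
the memoryless algorithm $v_i=s(F_i)$. Bubeck et al.~\cite{BKL20} showed that the
Steiner point has Euclidean cost at most $d$ and at least $\Omega(d)$. Argue,
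Gupta and Molinaro~\cite{AGM21} showed that other Lipschitz selectors can have
infinite cost.

The result closest to ours is \cite[Theorem~4.1]{BKL20}, which adapts an argument
of Przes{\l}awski and Yost~\cite{PY89}. It says that the Steiner point is the best
selector when the movement after the first request is compared with the
\emph{Hausdorff distance between $F_1$ and $F_n$}. That benchmark can be
arbitrarily smaller than $\OPT$, so the theorem does not give a lower bound on the
cost or on the competitive ratio. To our knowledge, the best Euclidean lower bound
on these two quantities was $\Omega(\sqrt d)$, even for selectors.

\paragraph{Rounding with Short Lists.}
Vander Woude et al.~\cite{VDP23} use volume to bound from below the number of
values that a deterministic rounding of $\R^d$ takes on a small ball. Our main
lemma also ends with a volume count. The difficulty here is that the algorithm
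need not round at any particular scale. It may mix long jumps with arbitrarily
short ones, and only their total length is bounded.

\subsection{Our Results}

All algorithms in this paper are deterministic. An \emph{$(M,k)$-algorithm} has a
menu, which lists at most $M$ points in each convex body, and it serves every
request at a listed point. Up to $k$ times it may instead \emph{update}: it moves
anywhere in the request and replaces its entire menu. All its choices may depend
on the full history. Thus a selector is a $(1,0)$-algorithm, and an algorithm that
carries only $b$ bits from one request to the next is a $(2^b,0)$-algorithm. An
update models a recentering step after which arbitrarily much is stored.

Our main result holds in every norm.

\begin{theorem}\label{thm:bits}
For every norm on $\R^d$, every $(M,0)$-algorithm has cost at least
$d/(40\ln(2M))$. In particular, an algorithm with $b$ bits of memory has cost
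$\Omega(d/(b+1))$.
\end{theorem}

Since $\OPT\le1$ in the unit ball, this and our other lower bounds apply to the
competitive ratio too. So the optimal Euclidean ratio requires $\Omega(\sqrt d)$
bits. The next theorem says that updates help only slowly.

\begin{theorem}\label{thm:updates}
In the Euclidean norm, every $(M,k)$-algorithm has cost at least
\[ 10^{-4}\cdot\frac{d\cdot 16^{-k/d}}{\ln(16M)}. \]
\end{theorem}

For $M=1$ and $k=o(d)$ we obtain the exact leading constant.

\begin{theorem}\label{thm:sharp}
In the Euclidean norm, for $0\le k\le d$, every $(1,k)$-algorithm has cost at
least $(\sqrt d-\sqrt k)^2-1$. In particular, the optimal cost of a selector lies
between $d-1$ and $d$.
\end{theorem}

This also has a consequence for general convex body chasing. On a nested instance
the work function is $x\mapsto\min_{y\in F_i}(\norm{y-v_0}+\norm{x-y})$, which
depends only on $F_i$ and $v_0$. Hence every algorithm whose position is
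determined by the current work function and request has Euclidean ratio at least
$d-1$. Sellke's $d$-competitive algorithm~\cite{Sel20} is of this kind, so it is
optimal in this class up to an additive~$1$.

The two rules examined in~\cite{BBE18} are \emph{lazy}: they may stay where they
are, even if that point is not on the menu. Laziness is worth at most one
dimension in our bounds.

\begin{theorem}\label{thm:lazy}
For $d\ge2$, Theorems~\ref{thm:bits}--\ref{thm:sharp} hold for lazy algorithms in
$\R^d$, with $d-1$ in place of $d$ in the bounds and in the range of $k$. In
particular, for every selector $s$, the rule ``move to $s(F_i)$ if
$v_{i-1}\notin F_i$'' has Euclidean cost at least $d-2$.
\end{theorem}

Finally, a short adaptation of an algorithm of~\cite{BKL20} shows that
Theorem~\ref{thm:updates} identifies the right number of updates.

\begin{theorem}\label{thm:alg}
In the Euclidean norm, for $d\ge2$, there is a $(1,O(d\log d))$-algorithm of cost
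$O(\sqrt{d\log d})$. It uses $O(d\log d)$ bits of memory.
\end{theorem}

By Theorems~\ref{thm:updates} and~\ref{thm:alg}, for fixed $0<\gamma<1/2$ and
$d\to\infty$, the least $k$ for which a $(1,k)$-algorithm has Euclidean cost at
most $d^{1-\gamma}$ is $\Theta(d\log d)$. We do not determine the corresponding
number of bits. Our results place it between $\Omega(d^\gamma)$ and $O(d\log d)$.
Our hard instances are long, and this is necessary, since the Steiner point
travels only $O(\sqrt{d\log n})$ on $n\ge2$ requests~\cite{BKL20}.

Theorem~\ref{thm:bits} rests on an adversary that uses feedback. It picks a point
$z$ in the unit ball and requests approximations of a shrinking ball centered at
$w=z-\eps x$, where $x$ is the position of the algorithm. When $x$ moves by
$\Delta$, the center must move by $\eps\Delta$, and the adversary keeps the
requests nested by giving up $\eps\Delta$ of the radius. If the algorithm travels
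much less than $1/\eps$, then $z=w+\eps x$ holds for most radii. At such a radius,
$z$ can be recovered from $w$ up to $M$ choices. But feasibility of $x$ confines
$w$ to a ball whose volume is an $e^{-\Omega(\eps d)}$ fraction of the unit ball.
So $M$ must be exponential in $\eps d$.

Section~\ref{sec:feedback} develops this argument and proves
Theorems~\ref{thm:bits} and~\ref{thm:updates}. Section~\ref{sec:centers} proves
Theorems~\ref{thm:sharp} and~\ref{thm:lazy}, and Section~\ref{sec:alg} proves
Theorem~\ref{thm:alg}.

\section{Preliminaries}\label{sec:prelim}

We write $B(v,r)$ for the closed ball of radius $r$ around $v$, and $B=B(\ov,1)$.
A \emph{body} is a nonempty compact convex set, possibly of lower dimension.
Inclusions need not be strict.

\begin{definition}[Instances and Cost]
An \emph{instance} is a finite sequence of bodies
$B\supset F_1\supset\ldots\supset F_n$, with starting point $v_0=\ov$. The
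\emph{cost} of an online algorithm $A$, denoted $\cost(A)$, is the supremum of
$\sum_i\norm{v_i-v_{i-1}}$ over all instances.
\end{definition}

These are the $1$-bounded instances of~\cite{BBE18}.

\begin{definition}[Menus and Updates]
An \emph{$M$-menu} is a map $L$ that assigns to each body $F$ a set
$L(F)\subset F$ with $1\le|L(F)|\le M$. An \emph{$(M,k)$-algorithm} is a
deterministic online algorithm that maintains an $M$-menu $L$, the first of which
is fixed in advance. On a request $F$, it either moves to a point of $L(F)$, or
performs an \emph{update}, in which it moves to any point of $F$ and replaces $L$
by any $M$-menu. It performs at most $k$ updates on each instance. A \emph{lazy}
$(M,k)$-algorithm may also stay at its position if that position lies in $F$.
\end{definition}

Menus are not assumed to be continuous, measurable or computable. An algorithm
\emph{has $b$ bits of memory} if it has a state in $\{0,1\}^b$, and its next
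position and state are functions of its state and the new request. Listing the
answers of all states gives a $2^b$-menu.

The following known facts concern the Euclidean norm and are needed only for the
upper bounds.

\begin{prop}[Steiner point {\cite[Theorem~2.1]{BKL20}}]\label{prop:steiner}
There is a selector $\st$ such that, for all bodies
$B(y,r)\supset F_1\supset\ldots\supset F_n$, the path
$y,\st(F_1),\ldots,\st(F_n)$ has length at most $dr$.
\end{prop}

\begin{prop}[Restricted Gaussians]\label{prop:gauss}
Let $\mu$ be the probability measure with density proportional to
$e^{-\alpha\norm{x}^2/2}$ on a full-dimensional body, where $\alpha>0$, and let
$c$ be its mean.
\begin{enumerate}[(a)]
\item Every halfspace containing $c$ has measure at least $1/e$.
\item If $\mu(A)=e^{-\ell}$, then the mean $c_A$ of $\mu$ conditioned on $A$
satisfies $\norm{c_A-c}\le\sqrt{2\ell/\alpha}$.
\end{enumerate}
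\end{prop}

\begin{proof}
Part (a) is Gr\"unbaum's inequality for log-concave measures; see~\cite{LV07}. For
(b), fix a unit vector $\theta$. By the Brascamp--Lieb inequality~\cite{BL76}, a
density that is $e^{-\alpha\norm{x}^2/2}$ times a log-concave function has
variance at most $1/\alpha$ in direction $\theta$. Applied to the exponential
tilts of $\mu$, this bounds the second derivative of
$\Lambda(\lambda)=\ln\E_\mu e^{\lambda\ip{\theta}{x-c}}$ by $1/\alpha$. Hence
$\Lambda(\lambda)\le\lambda^2/(2\alpha)$. Jensen's inequality gives
$\lambda\ip{\theta}{c_A-c}\le\ell+\Lambda(\lambda)$, and we optimize over
$\lambda>0$ and $\theta$.
\end{proof}

\section{Lower Bounds for Short Menus}\label{sec:feedback}

We first reduce the construction of a hard instance to a comparison of two
volumes. The reduction works in any norm.

Let $P\subset B$ be finite, and for each $p\in P$ let
$\varphi_p\colon\R^d\to\R$ be $1$-Lipschitz. For $w\in\R^d$ and $t\in\R$, put
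\[ S(w,t)=\{p\in P:\varphi_p(w)>t\},\qquad F(w,t)=\conv S(w,t). \]
We think of $t$ as time. The Lipschitz condition lets the adversary move $w$ at
unit speed:
\begin{equation}\label{eq:nested}
S(w',t')\subset S(w,t)\qquad\text{whenever}\qquad\norm{w'-w}\le t'-t.
\end{equation}

\begin{lemma}[Feedback Lemma]\label{lem:feedback}
Suppose that an $(M,k)$-algorithm is at the point $y$ after a possibly empty
instance, all of whose requests contain $P$. Let $a\in\R$ and $\tau,\eps>0$. Let
$Z,W\subset\R^d$ be Borel sets with $0<\vol(Z)<\infty$, such that
\begin{enumerate}[(i)]
\item $S(z,a+2\tau)\ne\emptyset$ for every $z\in Z$;
\item if $x\in F(w,a)$ and $w+\eps(x-y)\in Z$, then $w\in W$;
\item $\vol(W)\le\vol(Z)/(2M)$.
\end{enumerate}
Then there are a point $z\in Z$ and a finite continuation of the instance during
which the algorithm updates or travels at least $\tau/(2\eps)$. Each request of
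the continuation is $\conv S$ for some set $S$ with
$S(z,a+2\tau)\subset S\subset P$.
\end{lemma}

\begin{proof}
For each $z\in Z$ we define an adversary. It starts with $w=z$ and $t=a$, and
repeats the following steps as long as $t<a+\tau$.
\begin{enumerate}
\item Request $F(w,t)$. Let $x$ be the answer of the algorithm, and let
$w'=z-\eps(x-y)$.
\item If $w'\ne w$, make a \emph{correction}: increase $t$ by $\norm{w'-w}$ and
replace $w$ by $w'$.
\item Otherwise, \emph{wait}: increase $t$ to $\min\{\varphi_p(w):p\in S(w,t)\}$.
\end{enumerate}
The requests are nested by~\eqref{eq:nested}. The inequality $\norm{w-z}\le t-a$
holds throughout. At the time of a request we have $t<a+\tau$, so
$\norm{w-z}\le a+2\tau-t$, and \eqref{eq:nested} gives
$S(z,a+2\tau)\subset S(w,t)$. Thus the requests have the stated form, and they are
nonempty by~(i).

Assume for contradiction that, for every $z\in Z$ and on every finite part of the
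corresponding run, the algorithm does not update and travels less than
$\tau/(2\eps)$. Let $L$ be its menu at the start of the runs. All its answers then
lie in the finite set
\[ X=\bigcup_{\emptyset\ne S\subset P}L(\conv S). \]

\emph{Each run is finite.} For fixed $z$, the variable $w$ takes finitely many
values. So every correction increases $t$ by at least a fixed positive amount, and
every wait strictly increases $t$ to one of finitely many numbers $\varphi_p(w)$.

\emph{Each run spends most of its time waiting.} At the start of an iteration we
have $w=z-\eps(x^--y)$, where $x^-$ is the position of the algorithm at that
moment. Hence a correction takes time $\eps\norm{x-x^-}$, and all corrections
together take less than $\tau/2$. So the waits cover a subset of $[a,a+\tau)$ of
measure more than $\tau/2$.

Consider a wait from $t$ to $t'$ and any $s\in[t,t')$. Then
$F(w,s)=F(w,t)\subset F(w,a)$, and therefore
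\begin{equation}\label{eq:wait}
z=w+\eps(x-y),\qquad x\in L(F(w,s)),\qquad w\in W.
\end{equation}
The last assertion follows from the first two and (ii).

\emph{Counting volume.} For $x\in X$, define
\[ E_x=\{(w,s)\in W\times[a,a+\tau):\ S(w,s)\ne\emptyset
\text{ and }x\in L(F(w,s))\}. \]
This is a Borel subset of $\R^{d+1}$, because $S(w,s)$ takes finitely many values,
each on a Borel set. No pair $(w,s)$ lies in more than $M$ of the sets $E_x$. Let
$E$ be the union of the translates $E_x+(\eps(x-y),0)$ over $x\in X$. By (iii),
\[ \vol(E)\le\sum_{x\in X}\vol(E_x)\le M\tau\vol(W)\le\frac{\tau}{2}\vol(Z). \]
On the other hand, \eqref{eq:wait} shows that for every $z\in Z$ the set
$\{s:(z,s)\in E\}$ has measure more than $\tau/2$. By Fubini's theorem,
$\vol(E)>\frac\tau2\vol(Z)$, which is a contradiction.
\end{proof}

\subsection{Bounded Memory in Every Norm}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
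Let $\eps=4\ln(2M)/d$. If $\eps>1$, the claimed bound is less than $1/10$, and it
suffices to request a single point of norm $1$. So assume $\eps\le1$.

Choose a finite set $P\subset B$ such that every point of $B$ is at distance less
than $1/10$ from $P$. We apply Lemma~\ref{lem:feedback} to the empty instance,
with
\[ \varphi_p(w)=-\norm{p-w},\quad y=\ov,\quad a=-\tfrac12,\quad\tau=\tfrac15,
\quad Z=B,\quad W=(1-\tfrac\eps4)B. \]
Condition (i) holds because $a+2\tau=-1/10$. For (ii), let $x\in F(w,a)$ and
suppose that $z=w+\eps x\in B$. Since balls are convex, $\norm{x-w}\le1/2$. From
$(1+\eps)w=z-\eps(x-w)$ we get
\[ \norm{w}\le\frac{1+\eps/2}{1+\eps}=1-\frac{\eps}{2(1+\eps)}\le1-\frac\eps4. \]
Condition (iii) holds because $(1-\eps/4)^d\le e^{-\eps d/4}=1/(2M)$. The
algorithm cannot update, so it travels at least $\tau/(2\eps)=d/(40\ln(2M))$.
\end{proof}

\subsection{Algorithms with Updates}

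Against an algorithm with $k$ updates we apply Lemma~\ref{lem:feedback} more than
$k$ times, so each application must leave most of the room for later ones. In the
Euclidean norm we can replace balls by cones that are close to halfspaces. One
application then keeps a constant fraction of the points.

\begin{proof}[Proof of Theorem~\ref{thm:updates}]
Set
\[ n=k+d,\qquad R=\tfrac12\,16^{-n/d}=\tfrac1{32}\,16^{-k/d},\qquad
\tau=\frac1{12\sqrt d},\qquad\eps=\frac{\ln(16M)}{d\tau R}. \]
Let $Q_0=B\cap h\mathbb{Z}^d$, where $h\sqrt d=R/4$. Comparing volumes of grid
cells, the fraction of $Q_0$ that lies in any ball of radius $R$ is at most
\begin{equation}\label{eq:grid}
\Big(\frac{R+R/4}{1-R/4}\Big)^d\le(2R)^d=16^{-n}.
\end{equation}
We play $n$ rounds. After round $i$ we will have a set $Q_i\subset Q_{i-1}$ that
lies in all requests so far and satisfies $|Q_i|\ge16^{-i}|Q_0|$.

Consider round $i$, and let $y$ be the position of the algorithm at its start. Put
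$P=Q_{i-1}\setminus B(y,R)$. By~\eqref{eq:grid}, $|P|\ge|Q_{i-1}|/2$. We apply
Lemma~\ref{lem:feedback} with $a=\tau$ and
\begin{gather*}
\varphi_p(w)=\Big\langle w,\frac{p-y}{\norm{p-y}}\Big\rangle,\\
Z=\{z\in B:|S(z,3\tau)|\ge|P|/8\},\qquad W=\{w:\norm{w}^2\le1-2\eps\tau R\}.
\end{gather*}
Condition (i) holds by the definition of $Z$.

For (ii), every $p\in S(w,\tau)$ satisfies $\ip{w}{p-y}\ge\tau R$, and hence so
does every $x\in F(w,\tau)$. If $w+\eps(x-y)\in B$, then
\[ 1\ge\norm{w+\eps(x-y)}^2\ge\norm{w}^2+2\eps\tau R, \]
so $w\in W$.

For (iii), let $z$ be uniform in $B$. Each $\varphi_p(z)$ is symmetric. Its
density is at most the ratio of the volumes of the unit balls in $\R^{d-1}$ and
$\R^d$, which is at most $\sqrt d$. Hence
$\Pr[\varphi_p(z)>3\tau]\ge1/2-3\tau\sqrt d=1/4$, and
\[ \frac14\le\E\,\frac{|S(z,3\tau)|}{|P|}\le\Pr[z\in Z]+\frac18. \]
So $\vol(Z)\ge\vol(B)/8$, whereas
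$\vol(W)\le e^{-d\eps\tau R}\vol(B)=\vol(B)/(16M)$.

The lemma gives a point $z\in Z$ and the requests of round $i$. We take
$Q_i=S(z,3\tau)$. This set lies in all these requests and has at least
$|P|/8\ge|Q_{i-1}|/16$ points, as required.

At least $d$ of the $n$ rounds contain no update. In each of them the algorithm
travels at least
\[ \frac{\tau}{2\eps}=\frac{d\tau^2R}{2\ln(16M)}
=\frac{16^{-k/d}}{9216\,\ln(16M)}.\qedhere \]
\end{proof}

\section{Sharp Lower Bounds for Centers}\label{sec:centers}

When $M=1$ the menu is a selector, and feedback is not needed. We put a fine net
on the Euclidean sphere, choose a random direction $u$, and delete the net points
one at a time, starting with those farthest from $u$. The selector has to follow
$u$ in each of the $d-1$ directions tangent to the sphere. It can do so only by
reacting to individual net points, and it pays for each reaction when that point
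is deleted. The calculation combines the divergence theorem with the
differentiation behind the Margulis--Russo formula.

\begin{lemma}[Shrinking Caps]\label{lem:caps}
Let $D$ be an $m$-dimensional Euclidean ball of radius $R$, where $m\ge2$. Let
$0\le R'<R$ and $\eta>0$. There is a finite set $P\subset D$ with the following
property. For every selector $s$ there are nonempty sets
$P\supset S_1\supset\ldots\supset S_N$ such that $\conv S_N$ contains an
$(m-1)$-dimensional ball of radius $R'$, and
\[ \sum_{j<N}\norm{s(\conv S_{j+1})-s(\conv S_j)}\ge(m-1)(R-R')-\eta. \]
\end{lemma}

\begin{proof}
By scaling we may assume that $D$ is the unit ball of $\R^m$, and write
$R'=\sin\beta$ with $0\le\beta<\pi/2$. Fix angles $\beta<\alpha_1<\alpha_0<\pi/2$
with $(m-1)(\sin\alpha_0-\sin\beta)\le\eta$. Let $\rho$ be the angular distance on
the unit sphere, and let $P$ be a finite subset of the sphere that is within angle
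$\delta$ of every unit vector. We require $2\delta\le\alpha_0-\alpha_1$, and one
more smallness condition on $\delta$ appears below.

Let $u$ be a uniformly random unit vector, and let $\xi_p$, for $p\in P$, be
uniform in $[0,\delta]$, all independent. Define
\[ S(u,\alpha)=\{p\in P:\rho(u,p)+\xi_p\le\alpha\}. \]
Our chain consists of the values of $S(u,\alpha)$ as $\alpha$ decreases from
$\pi/2$ to $\alpha_0$.

\emph{The last set.} The cap $C=\{x\in D:\ip ux\ge\cos\alpha_1\}$ is the convex
hull of the unit vectors within angle $\alpha_1$ of $u$. Each of them is within
distance $\delta$ of $S(u,\alpha_0)$. So this set is nonempty, and
$C\subset\conv S(u,\alpha_0)+\delta D$. Fix $h$ with $\cos\alpha_1<h<\cos\beta$,
and let $G$ be the $(m-1)$-dimensional ball of radius $\sin\beta$ that is centered
at $hu$ and orthogonal to $u$. It lies in the interior of $C$. We take $\delta$ so
small that $G+\delta D\subset C$; this condition does not depend on $u$. Comparing
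support functions now gives $G\subset\conv S(u,\alpha_0)$.

\emph{The expected length.} Write $s(S)$ for $s(\conv S)$, and set
$s(\emptyset)=\ov$. For fixed $u$, the point $p$ is deleted at the angle
$\rho(u,p)+\xi_p$. This angle has density
\[ \lambda_p(u,\alpha)=\delta^{-1}\,\mathbf 1\{0<\alpha-\rho(u,p)<\delta\} \]
and is independent of the other deletion angles. Almost surely no two deletions
coincide. Hence the expected length of the path of $s$ along the chain is
\begin{equation}\label{eq:length}
\int_{\alpha_0}^{\pi/2}\E_u\sum_{p\in P}
\lambda_p(u,\alpha)\,\Delta_p(u,\alpha)\,d\alpha,
\end{equation}
where
$\Delta_p(u,\alpha)=\E_\xi\norm{s(S(u,\alpha)\cup\{p\})-s(S(u,\alpha)\setminus\{p\})}$.

\emph{The divergence.} Fix $\alpha\in[\alpha_0,\pi/2]$, and let
$f(u)=\E_\xi\,s(S(u,\alpha))$. This is a multilinear polynomial, with coefficients
in $\R^m$, in the probabilities $q_p(u)=\Pr_\xi[p\in S(u,\alpha)]$. Its partial
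derivatives satisfy $\norm{\partial f/\partial q_p}\le\Delta_p$. The function
$q_p(u)$ is $(\alpha-\rho(u,p))/\delta$ truncated to $[0,1]$. So it is Lipschitz
on the sphere, and its gradient has norm $\lambda_p$ almost everywhere.

For an orthonormal basis $e_1,\ldots,e_{m-1}$ of the tangent space at $u$, let
$\dv f=\sum_i\ip{\partial_{e_i}f}{e_i}$. By the chain rule, for almost every $u$,
\begin{equation}\label{eq:div}
\dv f=\sum_{p\in P}\Big\langle\frac{\partial f}{\partial q_p},\nabla q_p\Big\rangle
\le\sum_{p\in P}\lambda_p\Delta_p.
\end{equation}
Split $f$ into its tangential part and its normal part $\ip fu\,u$. The tangential
part is a Lipschitz vector field on the sphere, so its divergence has mean zero.
The normal part has divergence $(m-1)\ip fu$. Moreover $\ip fu\ge\cos\alpha$,
because $s$ is a selector and every $p\in S(u,\alpha)$ has $\ip up\ge\cos\alpha$.
Therefore $\E_u\dv f\ge(m-1)\cos\alpha$.

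Together with~\eqref{eq:div}, this shows that \eqref{eq:length} is at least
\[ (m-1)\int_{\alpha_0}^{\pi/2}\cos\alpha\,d\alpha=(m-1)(1-\sin\alpha_0)
\ge(m-1)(1-R')-\eta. \]
Some outcome of $u$ and $\xi$ gives a path at least this long.
\end{proof}

To handle updates we repeat the lemma and give up one dimension each time, as in
the lower bound of Friedman and Linial~\cite{FL93}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We claim that the cost is at least $(n-k)(d-n)/n$ for every integer $n$ with
$\max\{1,k\}\le n\le d$. This is trivial for $n=d$, so let $n<d$ and fix $\eta>0$.

We play $n$ rounds. At the start of round $i$, all requests so far contain a ball
$D_i$ of dimension $d-i+1\ge2$ and radius $1-(i-1)/n$, where $D_1=B$. Apply
Lemma~\ref{lem:caps} to $D_i$, with $R'=1-i/n$ and with the current menu as the
selector, and request $\conv S_1,\ldots,\conv S_N$. The last request contains a
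suitable ball $D_{i+1}$. If the algorithm does not update during the round, it
travels at least $(d-i)/n-\eta\ge(d-n)/n-\eta$. There are at least $n-k$ such
rounds, and the claim follows as $\eta\to0$.

For $k=0$, take $n=1$ to get $d-1$. For $k\ge1$, take $n=\lceil\sqrt{dk}\,\rceil$
to get
\[ \frac{(n-k)(d-n)}{n}=d+k-n-\frac{dk}{n}\ge d+k-2\sqrt{dk}-1. \]
The upper bound of $d$ for selectors is Proposition~\ref{prop:steiner}.
\end{proof}

\subsection{Lazy Algorithms}

Bubeck et al.~\cite[Proposition~A.1]{BKL20} force the lazy Steiner point to move
by adding a thin extra coordinate. We use the same device. An arbitrary menu,
however, can read information from that coordinate, such as the number of requests
so far. We remove this information by passing to a limit.

\begin{lemma}[Removing Laziness]\label{lem:lazy}
Let $H$ be a hyperplane through the origin of a normed space $\R^d$, with the
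induced norm. Let $\mathcal F$ be a finite family of bodies in $B\cap H$. Suppose
that every $(M,k)$-algorithm in $H$ travels at least $C$ on some instance with
requests from $\mathcal F$. Then every lazy $(M,k)$-algorithm $A$ in $\R^d$ has
cost at least $C$.
\end{lemma}

\begin{proof}
Fix $0<\gamma<1$ and a unit vector $e\notin H$. For a point $h+\lambda e$ with
$h\in H$, call $h$ its \emph{base} and $\lambda$ its \emph{height}. For
$F\in\mathcal F$ and a closed interval $I\subset[0,\gamma]$, let
$F[I]=(1-\gamma)F+Ie\subset B$. We construct an $(M,k)$-algorithm $A'$ in $H$ that
simulates $A$. Only its behavior on requests from $\mathcal F$ matters.

\emph{The menus of $A'$.} We do the following at the start and after each update
of $A$. Let $L$ be the menu of $A$, and let $I_0$ be the interval in the last
request given to $A$, or $[0,\gamma]$ at the start. Choose closed intervals
$I_0\supset I_1\supset I_2\supset\ldots$ of positive length, each at most half as
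long as the previous one, such that
\begin{itemize}
\item $I_1$ does not contain the current height of $A$, and
\item for $j\ge1$, the interval $I_{j+1}$ does not contain the height of any point
of $\bigcup_{F\in\mathcal F}L(F[I_j])$.
\end{itemize}
This is possible because each step excludes finitely many heights. If $A$ receives
requests $F[I_j]$ with strictly increasing indices $j\ge1$, then until its next
update it can never stay in place.

List each $L(F[I_j])$ as an $M$-tuple, with repetitions if needed. By compactness,
there is an infinite set $J$ of positive indices along which these tuples converge
for every $F\in\mathcal F$. Let $L'(F)\subset F$ consist of the bases of the limit
points, divided by $1-\gamma$. This is the new menu of $A'$.

\emph{The moves of $A'$.} On its $i$-th request $F$, the algorithm $A'$ gives $A$
the request $F[I_j]$. Here $j\in J$ exceeds all indices used with the current menu,
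and is so large that the base of each point in the tuple $L(F[I_j])$ is within
$\gamma2^{-i}$ of its limit. The requests given to $A$ are nested. If $A$ does not
update, it moves to a point of $L(F[I_j])$, and $A'$ moves to the corresponding
point of $L'(F)$. If $A$ updates, then so does $A'$, and it moves to the base of
the position of $A$, divided by $1-\gamma$.

\emph{The distance.} The intervals in successive requests are nested and their
lengths at least halve, so the height of $A$ changes by at most $2\gamma$ in
total. Hence its base travels at most $\cost(A)+2\gamma$. Replacing bases by their
limits adds at most $2\sum_{i\ge1}\gamma2^{-i}=2\gamma$. It follows that
$(1-\gamma)C\le\cost(A)+4\gamma$, and we let $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lazy}]
By Lemma~\ref{lem:lazy}, it suffices to check that each of our lower bounds uses a
finite family of requests that does not depend on the algorithm. In
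Theorems~\ref{thm:bits} and~\ref{thm:updates}, all requests are convex hulls of
subsets of one finite set, which depends only on the space, $M$ and $k$. In
Theorem~\ref{thm:sharp}, fix $\eta$ and choose $D_{i+1}$ as a fixed function of $i$
and the last request of round $i$. The set $P$ in Lemma~\ref{lem:caps} does not
depend on the selector, so by induction only finitely many balls and requests can
occur in each round. We apply Lemma~\ref{lem:lazy} for each $\eta$, and then let
$\eta\to0$.
\end{proof}

\section{An Algorithm with Few Updates}\label{sec:alg}

We use the Gaussian-weighted centroid of a padded request, an idea due to Bubeck et
al.~\cite{BKL20}. Between updates we follow the Steiner point inside a tiny ball,
which takes the place of their treatment of narrow directions.

Let $\eps=d^{-2}$ and $\alpha=d\ln d$. For a body $F\subset B$, define
\[ m(F)=\int_{F+\eps B}e^{-\alpha\norm x^2/2}\,dx,\qquad
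c(F)=\frac1{m(F)}\int_{F+\eps B}x\,e^{-\alpha\norm x^2/2}\,dx. \]
Fix an $\eps$-net of $2B$ that contains $\ov$ and has at most $(5/\eps)^d$ points.
Let $\hat c(F)$ be a net point nearest to $c(F)$. Since $c(F)\in F+\eps B$, the
ball $B(\hat c(F),2\eps)$ meets $F$.

\paragraph{Algorithm.}
Store a net point $y$, initially $\ov=\hat c(B)$. On a request $F$, first check
whether $F$ meets $B(y,2\eps)$, and if it does not, replace $y$ by $\hat c(F)$.
Then move to $\st(F\cap B(y,2\eps))$.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Storing $y$ takes $O(d\log d)$ bits. While $y$ is unchanged, the position is a
function of the request. So this is an algorithm with $M=1$ whose updates are the
changes of $y$.

Let $G_0=B$, let $G_1,\ldots,G_k$ be the requests that cause updates, and put
$\ell_i=\ln(m(G_{i-1})/m(G_i))$. The distance from $\hat c(G_{i-1})$ to $G_i$
exceeds $2\eps$, so $c(G_{i-1})\notin G_i+\eps B$. Hence some halfspace contains
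$c(G_{i-1})$ and misses $G_i+\eps B$, and Proposition~\ref{prop:gauss}(a) gives
$\ell_i\ge-\ln(1-1/e)>1/3$. Also, $m(G_0)\le2^d\vol(B)$ and
$m(G_k)\ge e^{-2\alpha}\eps^d\vol(B)$. Therefore
\[ \frac k3\le\sum_{i=1}^k\ell_i\le2\alpha+d\ln(2/\eps)=O(d\log d). \]
By Proposition~\ref{prop:gauss}(b) and $\ell_i>1/3$,
\[ \sum_{i=1}^k\norm{c(G_i)-c(G_{i-1})}\le\sum_{i=1}^k\sqrt{2\ell_i/\alpha}
\le\sqrt{6/\alpha}\,\sum_{i=1}^k\ell_i=O(\sqrt{d\log d}). \]

Now lengthen the path of the algorithm so that, for each $i$, the part served with
$y=\hat c(G_i)$ begins with $c(G_i),y$ and ends with $y,c(G_i)$. By
Proposition~\ref{prop:steiner}, each such part has length at most
$2\eps d+4\eps$. The $k+1$ parts thus contribute $O(\log d)$ in total, and the
moves between them contribute $O(\sqrt{d\log d})$.
\end{proof}

\begin{thebibliography}{AGGT20}

\bibitem[ABC$^+$19]{ABC19}
C.~J. Argue, S.~Bubeck, M.~B. Cohen, A.~Gupta, and Y.~T. Lee.
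A nearly-linear bound for chasing nested convex bodies.
In \emph{SODA}, pages 117--122, 2019.

\bibitem[AGGT20]{AGGT20}
C.~J. Argue, A.~Gupta, G.~Guruganesh, and Z.~Tang.
Chasing convex bodies with linear competitive ratio.
In \emph{SODA}, 2020.

\bibitem[AGM21]{AGM21}
C.~J. Argue, A.~Gupta, and M.~Molinaro.
Lipschitz selectors may not yield competitive algorithms for convex body chasing.
arXiv:2104.07487, 2021.

\bibitem[BBE$^+$18]{BBE18}
N.~Bansal, M.~B\"ohm, M.~Eli\'a\v{s}, G.~Koumoutsos, and S.~W. Umboh.
Nested convex bodies are chaseable.
In \emph{SODA}, pages 1253--1260, 2018. arXiv:1707.05527.

\bibitem[BKL$^+$20]{BKL20}
S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li, and M.~Sellke.
Chasing nested convex bodies nearly optimally.
In \emph{SODA}, 2020. Statement numbers refer to arXiv:1811.00999.

\bibitem[BL76]{BL76}
H.~J. Brascamp and E.~H. Lieb.
On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including
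inequalities for log concave functions, and with an application to the diffusion
equation.
\emph{J. Functional Analysis}, 22(4):366--389, 1976.

\bibitem[Chr26]{Chr26}
N.~Christianson.
A linear lower bound for convex body chasing in every norm.
arXiv:2610.32670, 2026.

\bibitem[CLW26]{CLW26}
Z.~Chen, Y.~Liang, and X.~Wang.
Chasing nested convex bodies optimally.
arXiv:2612.21049, 2026.

\bibitem[FL93]{FL93}
J.~Friedman and N.~Linial.
On convex body chasing.
\emph{Discrete \& Computational Geometry}, 9:293--321, 1993.

\bibitem[LV07]{LV07}
L.~Lov\'asz and S.~Vempala.
The geometry of logconcave functions and sampling algorithms.
\emph{Random Structures \& Algorithms}, 30(3):307--358, 2007.

\bibitem[PY89]{PY89}
K.~Przes{\l}awski and D.~Yost.
Continuity properties of selectors and Michael's theorem.
\emph{Michigan Mathematical Journal}, 36(1):113--134, 1989.

\bibitem[Sel20]{Sel20}
M.~Sellke.
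Chasing convex bodies optimally.
In \emph{SODA}, 2020. arXiv:1905.11968.

\bibitem[VDP$^+$23]{VDP23}
J.~Vander Woude, P.~Dixon, A.~Pavan, J.~Radcliffe, and N.~V. Vinodchandran.
Geometry of rounding: Near optimal bounds and a new neighborhood Sperner's lemma.
arXiv:2304.04837, 2023.

\end{thebibliography}

\end{document}
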